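# From Efficiency to the Shapley-GAM: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley-based explanations and Generalized Additive Models (GAMs) are linked by a theorem of Bordt and von Luxburg (2023). At full order, $n$-Shapley Values are the components of a functional decomposition, and at order $n$ they recover GAMs of order $n$. Existing proofs expand the explanation in a basis, compute the coefficients, and show that they cancel. This work gives a proof that avoids this computation. An attribution to several features is a lower-order attribution for a discrete derivative, so induction determines it. The attributions to single features are then forced by symmetry and efficiency. Bernoulli numbers enter once, through their defining recurrence. We obtain the decomposition theorem and the recovery theorem at full strength, the latter also for the Shapley Taylor and Faith-Shap indices. We also correct a binomial coefficient in the original formula for $n$-Shapley Values in terms of the decomposition.

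## 1 INTRODUCTION

Shapley Values explain a prediction by dividing it among the input features (Shapley, 1953; Lundberg and Lee, 2017). GAMs are sums of functions that each involve few features (Hastie and Tibshirani, 1990). Bordt and von Luxburg (2023), henceforth BvL, established an exact correspondence between the two. We give a simpler proof of it.

**The correspondence.** BvL combine Shapley interaction indices with Bernoulli weights to form $n$-Shapley Values. Their central theorem says that for a function of $d$ features, the $d$-Shapley Values are the Möbius coefficients of the value function. These coefficients decompose the function into a GAM, the Shapley-GAM. From this they deduce that explanations of order $n$ recover GAMs of order $n$.

**Two rules suffice.** Our proof uses two rules that can be read off the definition. *Reduction* says that a feature can be removed from a group if we differentiate in that feature and lower the order by one. *Efficiency* says that the attributions add up to the prediction minus the baseline. By induction, reduction settles all groups of at least two features. Efficiency fixes the total that is left for single features, and symmetry divides it.

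**Scope.** Theorems 4, 6, 7 and 8 below are the four theorems of BvL, under their original numbers. The main results are Theorem 4 (decomposition) and Theorem 8 (recovery). Both follow from Proposition 5, whose proof is the contribution of this work. Appendices A and B contain that proof in full. No result from the literature is used without proof.

## 2 RELATED WORK

**The original proof.** BvL prove Theorem 4 by collecting the coefficient of every value $v(x,M)$. This leads to a two-parameter double sum of Bernoulli numbers (their Lemma 10). They evaluate it with a derivation due to René Gy and a theorem of Gould and Quaintance (2014). For recovery, they also need Theorem 6, which they prove by a sum over integer compositions, and the Möbius expansions of the other two indices. Later papers quote these results from BvL (Fumagalli et al., 2024; Baniecki et al., 2026; Witter et al., 2026).

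**Transforms of set functions.** As BvL note, the identity behind Theorem 4 goes back to Grabisch (1997). It was developed further by Denneberg and Grabisch (1999) and Grabisch, Marichal and Roubens (2000). This literature provides the shortest earlier route known to us. In the notation of Sections 3 and 4, one establishes the two formulas

$$
\Delta_U=\sum_{R\supseteq U}\frac{a_R}{|R\setminus U|+1},
\qquad
\sum_{k=0}^{m}\binom mk\frac{B_k}{m-k+1}=\mathbf 1[m=0].
\tag{1}
$$

One then inserts the first into the definition of $d$-Shapley Values, exchanges the sums, and applies the second. Our proofs of Theorems 4 and 8 use neither formula.

**Axiomatic arguments.** The ingredients of our proof are known. The use of unanimity games, symmetry and efficiency is Shapley's (1953). Reduction extends the recursive axiom of the interaction index (Grabisch and Roubens, 1999) to $n$-Shapley Values. The count that proves efficiency is taken from BvL. So is the observation that a component of a GAM is annihilated by differencing in a feature it does not contain. Sundararajan, Dhamdhere and Agarwal (2020) adapt Shapley's argument to the Shapley Taylor index, where the vanishing of lower-order attributions is imposed as an axiom. Here that vanishing is the conclusion. We are not aware of an earlier proof that derives it from reduction and efficiency.

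## 3 BACKGROUND AND NOTATION

Let $f:\mathbb R^d\to\mathbb R$ be the function to be explained and let $[d]=\{1,\dots,d\}$. We write $x_S$ for the coordinates of $x$ in $S$, and omit braces around singletons.

### 3.1 Games and Shapley Values

A *game* on a finite set $N$ is any function $w:2^N\to\mathbb R$. For $S\subseteq N$, its *derivative* $\partial_S w$ is the game on $N\setminus S$ given by

$$
\partial_S w(T)=\sum_{L\subseteq S}(-1)^{|S|-|L|}\,w(T\cup L).
\tag{2}
$$

Thus $\partial_i w(T)=w(T\cup i)-w(T)$, and $\partial_S w=\partial_{S\setminus i}(\partial_i w)$ for $i\in S$. The *Möbius coefficient* of $S$ is $a_S(w)=\partial_S w(\emptyset)$. The *Shapley Interaction Index* is

$$
\Delta_S(w)=\sum_{T\subseteq N\setminus S}\frac{|T|!\,(m-|T|)!}{(m+1)!}\,\partial_S w(T),
\qquad m=|N\setminus S|,
\tag{3}
$$

and $\Delta_i(w)$ is the Shapley Value of $i$.

The *unanimity game* of $R\subseteq N$ is $u_R(T)=\mathbf 1[R\subseteq T]$. Differentiating in one feature at a time gives

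$$
\partial_S u_R=\begin{cases}u_{R\setminus S}&\text{if }S\subseteq R,\\ 0&\text{otherwise.}\end{cases}
\tag{4}
$$

In particular $a_S(u_R)=\mathbf 1[S=R]$. The $2^{|N|}$ unanimity games are therefore linearly independent. Hence they form a basis of the space of games, and

$$
w=\sum_{R\subseteq N}a_R(w)\,u_R .
\tag{5}
$$

We say that $w$ has *order $n$* if $a_R(w)=0$ whenever $|R|>n$.

### 3.2 Value Functions and Generalized Additive Models

A value function assigns to each point $x$ a game $v_x=v(x,\cdot)$ on $[d]$. The next two definitions are those of BvL.

**Definition 1 (Subset Compliance).** A value function is *subset-compliant* for $f$ if $v(x,[d])=f(x)$ and each $v(x,S)$ is a function of $x_S$ alone.

**Definition 2 (GAM of Order $n$).** The function $f$ is a *GAM of order $n$* if $f(x)=\sum_{|A|\le n}g_A(x_A)$ for some functions $g_A$, $A\subseteq[d]$. Such a representation is a *functional decomposition* of $f$.

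Let $Z$ follow the data distribution. *Observational SHAP* is the value function $\mathbb E[f(Z)\mid Z_S=x_S]$. *Interventional SHAP* (Janzing et al., 2020) is

$$
v(x,S)=\mathbb E[f(Z)\mid do(x_S)]=\mathbb E\,f(x_S,Z_{[d]\setminus S}).
\tag{6}
$$

When we use these value functions, we assume that the expectations are finite. For independent features, observational SHAP is also given by (6). If another version of the conditional expectation is chosen, this holds for almost every $x$, and so do the conclusions drawn from it.

## 4 FROM EFFICIENCY TO THE SHAPLEY-GAM

We first recall $n$-Shapley Values and state the two rules. We then turn to the decomposition theorem.

### 4.1 $n$-Shapley Values

The Bernoulli numbers are defined by

$$
\sum_{k=0}^{r-1}\binom rk B_k=\mathbf 1[r=1]\qquad(r\ge1).
\tag{7}
$$

**Definition 3 ($n$-Shapley Values).** For a game $w$ on $N$ and a set $S\subseteq N$ with $|S|\le n$, let

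$$
\Phi^n_S(w)=\sum_{\substack{S\subseteq U\subseteq N\\ |U|\le n}}B_{|U|-|S|}\,\Delta_U(w).
\tag{8}
$$

For a value function, we write $\Phi^n_S(x)=\Phi^n_S(v_x)$.

This is the recursion of BvL written out. The sum equals $\Delta_S$ at $n=|S|$, and passing from $n-1$ to $n$ adds $B_{n-|S|}\Delta_U$ for each $U\supseteq S$ of size $n$. The baseline is usually set to $w(\emptyset)$ by convention. We use (8) for $S=\emptyset$ as well; in Theorems 4 and 8 the two choices agree.

By construction, $n$-Shapley Values are linear in $w$ and respect relabellings of the features. They also satisfy reduction and efficiency (Appendix A):

$$
\Phi^n_S(w)=\Phi^{n-1}_{S\setminus i}(\partial_i w)\qquad(i\in S),
\tag{R}
$$

$$
\sum_{1\le|S|\le n}\Phi^n_S(w)=w(N)-w(\emptyset)\qquad(n\ge1).
\tag{E}
$$

### 4.2 The Shapley-GAM

**Theorem 4 (Decomposition).** *Let $v$ be a subset-compliant value function for $f$. For every $S\subseteq[d]$,*

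$$
\Phi^d_S(x)=\sum_{L\subseteq S}(-1)^{|S|-|L|}\,v(x,L).
\tag{9}
$$

*This is a function $f_S(x_S)$ of $x_S$ alone. Moreover, $f_\emptyset=v(x,\emptyset)$ and $f(x)=\sum_{S\subseteq[d]}f_S(x_S)$.*

This decomposition is the *Shapley-GAM*. Every game on $[d]$ has order $d$, so (9) is a special case of the following statement.

**Proposition 5 (Games of Order $n$).** *Let $n\ge1$ and let $w$ be a game of order $n$. Then $\Phi^n_S(w)=a_S(w)$ for all $|S|\le n$.*

For intuition, take $n=3$ and $w=u_{\{1,2,3\}}$. Groups that contain any other feature receive nothing. Reduction to the case $n=2$ shows that the triple receives $1$ and that each pair receives $0$. The total is $1$ by efficiency, so nothing is left for the three single features. Their shares are equal, so each share is $0$. The proof in Appendix B is this argument for general $n$.

## 5 FROM THE SHAPLEY-GAM BACK TO SHAPLEY VALUES

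The two theorems in this section complete the correspondence. Neither is needed for Theorem 4 or Theorem 8.

### 5.1 Explanations of Lower Order

**Theorem 6 (Expansion in the Components).** *Let $f_S$ be the components of the Shapley-GAM and let $1\le n\le d$. For $|S|\le n$,*

$$
\Phi^n_S=f_S+\sum_{\substack{K\subseteq[d]\setminus S\\ |S|+|K|>n}}C_{n-|S|,|K|}\,f_{S\cup K},
\qquad
C_{r,m}=\sum_{k=0}^{r}\binom mk\frac{B_k}{m-k+1}.
\tag{10}
$$

*In particular, $\Phi^1_i=\sum_{R\ni i}f_R/|R|$.*

BvL print $\binom rk$ in place of $\binom mk$. This has to be corrected, as the game $u_{\{1,2,3\}}$ with $d=3$ and $n=2$ shows. Each pair receives $1/2$, so efficiency forces each single feature to receive $-1/6$. Formula (10) gives $C_{1,2}=-1/6$, whereas the printed formula gives $1/12$. The case $n=1$ and the other three theorems are unaffected.

### 5.2 Value Functions from Decompositions

**Theorem 7 (Every Decomposition is a Shapley-GAM).** *Suppose that $f(x)=\sum_{S\subseteq[d]}g_S(x_S)$. Then $v(x,S)=\sum_{L\subseteq S}g_L(x_L)$ is subset-compliant for $f$, and its Shapley-GAM has the components $g_S$.*

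## 6 RECOVERY

The recovery theorem covers two further indices of order $n$. We need only their definitions.

The *Shapley Taylor index* (Sundararajan et al., 2020) of $S$ is $\partial_S w(\emptyset)$ if $|S|<n$. If $|S|=n$, it is the average of $\partial_S w(T)$ over all orderings of $N$, where $T$ is the set of features that precede every member of $S$.

The *Faith-Shap index* (Tsai et al., 2023) is the vector $(c_S)_{|S|\le n}$ that minimizes

$$
\sum_{\emptyset\ne T\subsetneq N}\mu(T)\Big(w(T)-\sum_{|S|\le n}c_S\,u_S(T)\Big)^2
\tag{11}
$$

subject to zero residual at $T=\emptyset$ and $T=N$. The weights $\mu(T)$ are those of the Shapley kernel. We use only that they are positive.

**Theorem 8 (Recovery).** *Let $f$ be a GAM of order $n$, where $1\le n\le d$. Let the value function be*

*(a) observational SHAP, with independent features, or*

*(b) interventional SHAP.*

*Then the components $f_S$ of the Shapley-GAM vanish for $|S|>n$, so that $f(x)=\sum_{|S|\le n}f_S(x_S)$. For $|S|\le n$, the $n$-Shapley Value of $S$ and its Shapley Taylor and Faith-Shap indices of order $n$ all equal $f_S(x_S)$.*

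The reason is that $v_x$ is a game of order $n$. Proposition 5 then handles $n$-Shapley Values. The Shapley Taylor index averages a constant, and Faith-Shap solves a regression that admits an exact fit. Appendix E gives the details.

## 7 DISCUSSION

Compared with BvL, our proof removes the Bernoulli double sum and the outside results behind it. Recovery no longer depends on Theorem 6 or on the Möbius expansions of the other two indices.

The classical route through (1) is already much shorter than that of BvL, so the gain over it lies mainly in what has to be computed. Both routes use the basis (5). The classical one then evaluates every interaction index on every basis element and verifies a cancellation among the resulting fractions. Ours does not evaluate the sum (3) on any basis element. Its only arithmetic is the check that the attributions add up correctly, a property that Theorem 4 asserts in any case.

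The argument also characterizes $n$-Shapley Values on nonempty sets. Suppose that a family $I^n_S$, defined for games on all finite sets, is linear and respects relabellings. Suppose also that it satisfies (E), satisfies (R) for $|S|\ge2$, and has $I^n_i(w)=0$ whenever $\partial_i w=0$. Then $I=\Phi$ by induction on $n$. Indeed, (R) gives agreement for $|S|\ge2$. On $u_R$, both families vanish at features outside $R$, and (E) and symmetry give agreement at features inside $R$.

## A Reduction and Efficiency

**Proposition 9 (Reduction).** *$n$-Shapley Values satisfy (R).*

*Proof.* Formula (3) depends only on the game $\partial_S w$. For $U\ni i$ we have $\partial_U w=\partial_{U\setminus i}(\partial_i w)$, and hence $\Delta_U(w)=\Delta_{U\setminus i}(\partial_i w)$. So $U\mapsto U\setminus i$ matches the sums (8) for the two sides of (R) term by term. ∎

**Proposition 10 (Efficiency).** *$n$-Shapley Values satisfy (E).*

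*Proof.* Sum (8) over all nonempty $S$. A set $U$ of size $r\in\{1,\dots,n\}$ has $\binom rk$ subsets of size $r-k$. The total coefficient of $\Delta_U(w)$ is therefore the left side of (7), and only $\sum_{i\in N}\Delta_i(w)$ remains. By (3), $\Delta_i(w)$ is the average, over all orderings of $N$, of the increment of $w$ when $i$ joins its predecessors. In each ordering these increments telescope to $w(N)-w(\emptyset)$. ∎

## B Proof of Proposition 5 and Theorem 4

*Proof of Proposition 5.* By linearity and (5), it suffices to show that

$$
\Phi^n_S(u_R)=\mathbf 1[S=R]\qquad\text{whenever }|R|,|S|\le n.
\tag{12}
$$

We prove this for nonempty $S$ by induction on $n\ge1$, for all ground sets $N$ at once.

1. *$S\not\subseteq R$.* Apply (R) with $i\in S\setminus R$. Since $\partial_i u_R=0$, both sides of (12) are zero.

2. *$S\subseteq R$ and $|S|\ge2$.* This case does not occur for $n=1$. For $i\in S$, rule (R) and the induction hypothesis give
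$$\Phi^n_S(u_R)=\Phi^{n-1}_{S\setminus i}(u_{R\setminus i})=\mathbf 1[S=R].$$

3. *$S$ is a singleton in $R$.* Summed over all $1\le|S|\le n$, both sides of (12) give $1$: the left by (E), the right because $1\le|R|\le n$. By cases 1 and 2, the differences between the two sides at the singletons of $R$ therefore sum to zero. These differences are equal, since permuting $R$ leaves $u_R$ unchanged. So each of them is zero.

For $S=\emptyset$, adjoin a new feature $j$ to $N$. Then (R) and the nonempty case give $\Phi^n_\emptyset(u_R)=\Phi^{n+1}_j(u_{R\cup j})=\mathbf 1[R=\emptyset]$. ∎

*Proof of Theorem 4.* Proposition 5 with $n=d$ gives $\Phi^d_S(x)=a_S(v_x)$, which is (9). By subset compliance, each term of (9) depends on $x_S$ alone. Evaluating (5) at $[d]$ gives $\sum_S f_S(x_S)=v(x,[d])=f(x)$. ∎

## C Proof of Theorem 6

*Proof.* By (5) and Theorem 4, $\Phi^n_S(x)=\sum_R f_R(x_R)\,\Phi^n_S(u_R)$. By (12), the sets with $|R|\le n$ together contribute $f_S$.

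Now let $|R|>n$. If $U\not\subseteq R$, then $\Delta_U(u_R)=0$ by (4). If $U\subseteq R$, take a new feature $j$ and consider the game $u_{(R\setminus U)\cup j}$ on $([d]\setminus U)\cup j$. Its derivative in $j$ is $\partial_U u_R$, so the Shapley Value of $j$ in this game is $\Delta_U(u_R)$. Features outside $(R\setminus U)\cup j$ have Shapley Value zero, and those inside share the total $1$ equally. Hence

$$
\Delta_U(u_R)=\frac1{|R\setminus U|+1}.
$$

It follows from (8) that $\Phi^n_S(u_R)=0$ unless $S\subseteq R$. If $S\subseteq R$, put $m=|R\setminus S|$. There are $\binom mk$ sets $U$ with $S\subseteq U\subseteq R$ and $|U|=|S|+k$. For $k\le n-|S|$, each contributes $B_k/(m-k+1)$ to (8). Thus $\Phi^n_S(u_R)=C_{n-|S|,m}$, which proves (10). The last claim follows from $C_{0,m}=1/(m+1)$. ∎

## D Proof of Theorem 7

*Proof.* The sum that defines $v(x,S)$ involves only $x_S$, and it equals $f(x)$ for $S=[d]$. Moreover $v_x=\sum_L g_L(x_L)\,u_L$, so $a_S(v_x)=g_S(x_S)$. By Theorem 4, these are the components of the Shapley-GAM. ∎

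## E Proof of Theorem 8

*Proof.* Write $f=\sum_{|A|\le n}g_A$ and fix $x$. In both cases (a) and (b), formula (6) gives $v_x=\mathbb E\,w_Z$, where $w_z(T)=f(x_T,z_{[d]\setminus T})$.

Let $|R|>n$. For each $A$ with $|A|\le n$ there is a feature $i\in R\setminus A$. The part of $w_z$ that comes from $g_A$ is annihilated by $\partial_i$, and hence by $\partial_R$. Thus $a_R(w_z)=0$ for every $z$. Since $a_R(w_z)$ is a finite linear combination of values of $w_z$, taking expectations gives $f_R(x_R)=a_R(v_x)=0$. So $v_x$ has order $n$, and

$$
v_x=\sum_{|R|\le n}f_R(x_R)\,u_R .
\tag{13}
$$

*$n$-Shapley Values.* Proposition 5 gives $\Phi^n_S(x)=f_S(x_S)$.

*Shapley Taylor.* For $|S|<n$, the index is $a_S(v_x)=f_S(x_S)$ by definition. For $|S|=n$, equations (4) and (13) show that $\partial_S v_x$ is the constant game $f_S(x_S)$. Every average of its values equals that constant.

*Faith-Shap.* By (13), the choice $c_S=f_S(x_S)$ is feasible and makes (11) zero. Since the weights are positive, every minimizer has zero residual at every $T$. The unanimity games are linearly independent, so this choice is the only minimizer. ∎
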